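\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Om}{\Omega_{\beta,\phi,\tau}}

\title[A short proof for the exact $(\beta,\phi,\tau)$-region]{A short proof for the exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Ferbar Tratar et al.\ describing the joint values of Blomqvist's beta, Spearman's footrule and Kendall's tau over all bivariate copulas.
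Fixing the diagonal section of a copula $C$ fixes the first two coefficients.
The bounds for the third follow by integrating $C(s,s)\le C(x,y)\le s$, where $s=\min\{x,y\}$.
For every diagonal section, two classical copulas turn these inequalities into almost sure equalities, and their mixtures give all intermediate values of Kendall's tau.
The proof needs no shuffles or ordinal sums, and it does not assume the known bivariate regions.
\end{abstract}

\maketitle

\section{Introduction}

Different rank correlation coefficients of one pair of random variables cannot be prescribed independently.
The exact region of several coefficients is the set of those combinations of values that do occur.
This note concerns the exact region of Blomqvist's beta, Spearman's footrule and Kendall's tau.

Let $\II\coloneqq[0,1]$, let $\CC$ be the set of bivariate \emph{copulas}, that is, of joint distribution functions of two random variables that are uniform on $\II$, and let $M(x,y)\coloneqq\min\{x,y\}$; see \cite{Nels} for background.
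The three coefficients of $C\in\CC$ are
\begin{equation}\label{eq:def}
\beta(C)\coloneqq 4C(\tfrac12,\tfrac12)-1,\quad
\phi(C)\coloneqq 6\int_0^1C(t,t)\de t-2,\quad
\tau(C)\coloneqq 4\int_{\II^2}C\de C-1.
\end{equation}
The exact $(\beta,\phi)$-region is given in \cite[Theorem~11]{KKMO} and the exact $(\phi,\tau)$-region in \cite[Theorem~4]{KS}.
Their boundaries are described by the functions
\begin{align*}
L(\beta)&\coloneqq \tfrac{3}{16}(1+\beta)^2-\tfrac12, & \ell(\phi)&\coloneqq \tfrac43\phi-\tfrac13,\\
U(\beta)&\coloneqq 1-\tfrac38(1-\beta)^2, & u(\phi)&\coloneqq \tfrac23\phi+\tfrac13.
\end{align*}
Ferbar Tratar, Kokol Bukov\v{s}ek, Moj\v{s}kerc, Orenday Lares, Rockel and Stopar showed that these two regions account for all constraints on
$\Om\coloneqq\{(\beta(C),\phi(C),\tau(C))\mid C\in\CC\}$.

\begin{theorem}[{Exact $(\beta,\phi,\tau)$-region, \cite[Theorem~1.1]{Source}}]\label{thm:main}
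We have
\[
\Om=\bigl\{(\beta,\phi,\tau)\in\RR^3\mid -1\le\beta\le1,\ L(\beta)\le\phi\le U(\beta),\ \ell(\phi)\le\tau\le u(\phi)\bigr\}.
\]
\end{theorem}

The proof in \cite{Source} takes the inclusion ``$\subseteq$'' from \cite{KKMO,KS}.
For the other inclusion, it covers the surface $\phi=L(\beta)$ using four families of shuffles of $M$, with $4$, $6$, $8$ and $10$ strips.
It then reaches the remaining points by inverting the formulas of \cite{KLMS} for ordinal sums.

We prove both inclusions directly from \eqref{eq:def}.
The idea is to prescribe the whole diagonal section $t\mapsto C(t,t)$, which determines both $\beta$ and $\phi$.
The bounds $\ell(\phi)\le\tau\le u(\phi)$ are the integrated form of two obvious pointwise inequalities.
To see that a copula attains one of them, it is therefore enough to know where it has no mass, and no value of Kendall's tau has to be computed separately.

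The two copulas that we use are classical.
One is the Bertino copula \cite{Bert,FN02}, and the other is the diagonal copula of Fredricks and Nelsen \cite{FN97,NF97}.
Their supports are described in those papers.
As far as we recall, the values of Kendall's tau for both also appear in that literature; see also \cite{NQRU}.
We thus claim no novelty for the statements of Section~\ref{sec:extremal}, although we prove them in full.
Diagonal copulas were applied to the region of Spearman's rho and footrule in \cite{KSrho,TST}, and filling a fiber of an exact region by mixtures is a standard device, used for example in \cite{Rock}.
Our contribution is the reduction of Theorem~\ref{thm:main} to these ingredients, with one argument giving both the bounds for $\tau$ and their attainment.

Section~\ref{sec:prelim} derives the bounds, and Section~\ref{sec:extremal} attains those for $\tau$ with any prescribed diagonal section.
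Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} and two corollaries, and Section~\ref{sec:conclusion} comments on the scope of the method.

\section{Preliminaries}\label{sec:prelim}

Recall that a function $C\colon\II^2\to\RR$ is a copula if and only if $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$ for all $t\in\II$, and every rectangle $[a,b]\times[c,d]\subseteq\II^2$ has nonnegative \emph{volume} $C(b,d)-C(a,d)-C(b,c)+C(a,c)$.
The volume is then the mass of the rectangle.
Summands of $C$ that depend on only one variable contribute nothing to it.

Let $\HH$ be the convex set of all $1$-Lipschitz functions $h\colon\II\to[0,\infty)$ with $h(0)=h(1)=0$, and write $\int h$ for $\int_0^1h(t)\de t$.
We record the diagonal section of $C\in\CC$ by
\[
h_C(t)\coloneqq t-C(t,t)\ge0.
\]
If $(X,Y)$ has distribution function $C$, then
\begin{equation}\label{eq:minmax}
\PP(\max\{X,Y\}\le t)=t-h_C(t),\qquad \PP(\min\{X,Y\}\le t)=t+h_C(t).
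\end{equation}
Both functions are nondecreasing, so $h_C$ is $1$-Lipschitz and belongs to $\HH$.
By \eqref{eq:def},
\begin{equation}\label{eq:bp}
\beta(C)=1-4h_C(\tfrac12),\qquad \phi(C)=1-6\int h_C.
\end{equation}

The first proposition is the $(\beta,\phi)$-region of \cite{KKMO}, expressed in terms of $\HH$.

\begin{proposition}[Range of the footrule]\label{prop:phi}
Let $\beta\in[-1,1]$. Then
\[
\Bigl\{1-6\int h\Bigm| h\in\HH,\ 1-4h(\tfrac12)=\beta\Bigr\}=[L(\beta),U(\beta)].
\]
\end{proposition}

\begin{proof}
Put $m\coloneqq\frac{1-\beta}4\in[0,\frac12]$.
Every $h\in\HH$ with $h(\frac12)=m$ lies between
\[
h_-(t)\coloneqq\max\bigl\{0,\,m-|t-\tfrac12|\bigr\}\quad\text{and}\quad
h_+(t)\coloneqq\min\bigl\{t,\,1-t,\,m+|t-\tfrac12|\bigr\}.
\]
The graph of $h_-$ is a tent with base $2m$ and height $m$.
The graph of $\min\{t,1-t\}-h_+(t)$ is a tent with base and height $\frac12-m$.
Hence
\[
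1-6\int h_-=1-6m^2=U(\beta),\qquad
1-6\int h_+=1-6\bigl(\tfrac14-\tfrac12(\tfrac12-m)^2\bigr)=L(\beta).
\]
This proves ``$\subseteq$''.
The convex combinations of $h_-$ and $h_+$ belong to $\HH$ and equal $m$ at $\frac12$, which proves ``$\supseteq$''.
\end{proof}

The next inequalities, due to \cite{KS}, are a copula counterpart of those of Diaconis and Graham \cite{DG} for permutations.
The proof below also yields the cases of equality.

\begin{proposition}[Bounds for Kendall's tau]\label{prop:tau}
Let $(X,Y)$ have distribution function $C\in\CC$, and let $S\coloneqq\min\{X,Y\}$. Then
\[
\ell(\phi(C))\le\tau(C)\le u(\phi(C)).
\]
Equality holds on the left if and only if $C(X,Y)=C(S,S)$ almost surely, and on the right if and only if $C(X,Y)=S$ almost surely.
\end{proposition}

\begin{proof}
Write $h=h_C$. Since $C$ is nondecreasing in each variable and $C\le M$,
\begin{equation}\label{eq:sandwich}
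S-h(S)=C(S,S)\le C(X,Y)\le S.
\end{equation}
By \eqref{eq:minmax}, $S$ has the continuous distribution function $t+h(t)$.
Therefore $\EE S=\frac12-\int h$, and $S+h(S)$ is uniform on $\II$.
It follows that $\EE h(S)=\frac12-\EE S=\int h$.
As $\tau(C)=4\,\EE C(X,Y)-1$, taking expectations in \eqref{eq:sandwich} gives
\[
1-8\int h\le\tau(C)\le1-4\int h,
\]
with the stated cases of equality.
By \eqref{eq:bp}, these bounds are $\ell(\phi(C))$ and $u(\phi(C))$.
\end{proof}

\section{Realizing both bounds with a prescribed diagonal section}\label{sec:extremal}

Fix $h\in\HH$ and put $\delta(t)\coloneqq t-h(t)$.
The \emph{Bertino copula} $B_h$ and the \emph{diagonal copula} $K_h$ are the symmetric functions on $\II^2$ given for $x\le y$ by
\[
B_h(x,y)\coloneqq x-\min_{[x,y]}h,\qquad
K_h(x,y)\coloneqq\min\Bigl\{x,\,\frac{\delta(x)+\delta(y)}2\Bigr\}.
\]
For $x\le s\le y$ these formulas can be rewritten as
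\begin{align}
B_h(x,y)&=x-M\Bigl(\min_{[x,s]}h,\ \min_{[s,y]}h\Bigr),\label{eq:B}\\
K_h(x,y)&=\tfrac12\delta(x)+\tfrac12M\bigl(x+h(x),\ y-h(y)\bigr).\label{eq:K}
\end{align}

\begin{lemma}[Two copulas with the same diagonal section]\label{lem:copulas}
For every $h\in\HH$, the functions $B_h$ and $K_h$ are copulas, and $B_h(t,t)=K_h(t,t)=t-h(t)$ for all $t\in\II$.
\end{lemma}

\begin{proof}
The values on the diagonal and on the boundary of $\II^2$ follow from $0\le h(t)\le\min\{t,1-t\}$.
Every rectangle can be cut into rectangles lying on one side of the diagonal and at most one square $[a,b]^2$.
By symmetry, there are thus two volumes to check.

First consider $[a,b]\times[c,d]$ with $b\le c$, and take $s=b$.
Since $M$ is a copula, the volume of $M(f(x),g(y))$ is nonnegative if $f$ and $g$ are both nondecreasing, as in \eqref{eq:K}.
It is nonpositive if $f$ is nondecreasing and $g$ is nonincreasing, as in \eqref{eq:B}.
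So the rectangle has nonnegative volume under both $K_h$ and $B_h$.

Now consider $[a,b]^2$.
Its volume under $K_h$ is $\delta(a)+\delta(b)-2K_h(a,b)\ge0$.
If $t$ minimizes $h$ on $[a,b]$, its volume under $B_h$ is
\[
\bigl(t-a+h(t)-h(a)\bigr)+\bigl(b-t+h(t)-h(b)\bigr),
\]
and both terms are nonnegative because $h$ is $1$-Lipschitz.
\end{proof}

\begin{proposition}[Realizing the bounds]\label{prop:extremal}
For every $h\in\HH$ we have $\tau(B_h)=\ell(\phi(B_h))$ and $\tau(K_h)=u(\phi(K_h))$.
\end{proposition}

\begin{proof}
We verify the conditions for equality in Proposition~\ref{prop:tau} on the support of each copula.
If a copula has the form $f(x)+g(y)$ near a point of $\II^2$, then small rectangles around that point have no mass, so the point is not in the support.

Near any point where $K_h<M$, continuity gives $K_h(x,y)=\frac12\delta(x)+\frac12\delta(y)$.
Hence $K_h=M$ on the support of $K_h$, which is the condition for equality on the right.

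Let $(x,y)$ be in the support of $B_h$, with $x<y$, and let $s\in(x,y)$.
The two arguments of $M$ in \eqref{eq:B} must be equal at $(x,y)$.
Otherwise, by continuity, the same argument would be the smaller one throughout a neighborhood of $(x,y)$, and $B_h$ would have the form $f(x)+g(y)$ there.
Thus $B_h(x,y)=x-\min_{[x,s]}h$, and letting $s\downarrow x$ gives $B_h(x,y)=B_h(x,x)$.
The case $x>y$ is symmetric and the case $x=y$ is trivial, so the condition for equality on the left holds.
\end{proof}

\section{Proof of the main result and two corollaries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C\in\CC$.
Since $0\le C(\frac12,\frac12)\le\frac12$, we have $\beta(C)\in[-1,1]$.
The other inequalities follow from \eqref{eq:bp} and Propositions~\ref{prop:phi} and~\ref{prop:tau}.

Conversely, let $(\beta,\phi,\tau)$ satisfy the inequalities.
By Proposition~\ref{prop:phi}, there is $h\in\HH$ with $1-4h(\frac12)=\beta$ and $1-6\int h=\phi$.
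By Lemma~\ref{lem:copulas}, each mixture
\begin{equation}\label{eq:mixture}
C_\lambda\coloneqq(1-\lambda)B_h+\lambda K_h,\qquad\lambda\in[0,1],
\end{equation}
is a copula with $h_{C_\lambda}=h$.
Hence $\beta(C_\lambda)=\beta$ and $\phi(C_\lambda)=\phi$ by \eqref{eq:bp}.
By \eqref{eq:def}, $\tau(C_\lambda)$ is a polynomial in $\lambda$ of degree at most two.
By Proposition~\ref{prop:extremal}, it equals $\ell(\phi)$ at $\lambda=0$ and $u(\phi)$ at $\lambda=1$.
It therefore equals $\tau$ for some $\lambda\in[0,1]$.
\end{proof}

The argument with \eqref{eq:mixture} works for every $h\in\HH$.
So even the entire diagonal section restricts Kendall's tau no more than the footrule does.

\begin{corollary}[Functionals of the diagonal section]\label{cor:diag}
Let $\kappa$ be a map on $\CC$ such that $\kappa(C)$ depends only on the diagonal section of $C$.
For every $C\in\CC$ and every $\tau\in[\ell(\phi(C)),u(\phi(C))]$ there is $D\in\CC$ with $\kappa(D)=\kappa(C)$, $\phi(D)=\phi(C)$ and $\tau(D)=\tau$.
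\end{corollary}

\begin{proof}
Take $h=h_C$ in \eqref{eq:mixture} and choose $\lambda$ as above.
\end{proof}

We also recover the symmetry statement of \cite[Remark~4.1]{Source}.

\begin{corollary}[Symmetric realizations]\label{cor:sym}
Every point of $\Om$ is attained by a copula $C$ with $C(x,y)=C(y,x)=x+y-1+C(1-x,1-y)$ for all $(x,y)\in\II^2$.
\end{corollary}

\begin{proof}
The copulas \eqref{eq:mixture} satisfy the first identity by definition.
The function $h$ may be chosen as a convex combination of $h_-$ and $h_+$, so that $h(1-t)=h(t)$.
Now $(M-B_h)(x,y)$ is the minimum of $h$ between $x$ and $y$, and
\[
(M-K_h)(x,y)=\tfrac12\max\{0,\,h(x)+h(y)-|x-y|\}.
\]
Both are invariant under $(x,y)\mapsto(1-x,1-y)$.
Since $M$ satisfies the second identity, so do $B_h$, $K_h$ and their mixtures.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Corollary~\ref{cor:diag} explains why $\Om$ has no constraint involving all three coefficients: Blomqvist's beta is a functional of the diagonal section.
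Gini's gamma also involves the opposite diagonal section, which \eqref{eq:mixture} does not keep fixed.
The argument therefore does not settle the questions about Gini's gamma posed at the end of \cite{Source}.

The longer construction in \cite{Source} gives a fact beyond Theorem~\ref{thm:main} that we do not reprove, namely that shuffles of $M$ with at most $12$ strips suffice to attain all of $\Om$.
The mixtures \eqref{eq:mixture} are in general not shuffles.

\end{document}
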